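\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\iid}{\overset{iid}{\sim}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\data}{\mathrm{data}}

\title{\bf The Gaussian NP-LEAP under Ties: Exact Limits of Robust Borrowing
from Heaped and Rounded Historical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric latent exchangeability prior (NP-LEAP) is known to be
consistent when the nonexchangeable historical outcomes have a regular density.
We determine when this requirement can be dropped. We consider uncensored
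outcomes in $\R^d$, isotropic Gaussian kernels, semi-conjugate base measures
with fixed hyperparameters, and sample sizes with $n_0/n\to\beta\in(0,\infty)$.
Let $b_1$ and $b_2$ be the rates of the gamma priors on the exchangeable and
nonexchangeable precisions. When the current outcomes have a density, the
posterior is consistent for every historical distribution if and only if
$(b_2/b_1)^{d/2}\le 1+1/\beta$. For each historical distribution made of a
density and atoms, we find the exact threshold and the biased limit beyond it.
When both studies are rounded, no choice of hyperparameters is safe, although the
same mixture without borrowing remains weakly consistent. For instance, with
equal sample sizes, $b_1=b_2$, and event times rounded to any fixed common grid,
historical controls with twice the current hazard are pooled completely. The
results rest on a variational formula for the limit of the posterior.
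\end{abstract}

\noindent\textit{Keywords:} Bayesian nonparametrics; Dynamic borrowing;
Dirichlet process mixture; Posterior inconsistency; Prior-data conflict

\section{Introduction}\label{sec:intro}

A dynamic borrowing method should use historical records that resemble the
current study and come to no lasting harm from the others. The nonparametric
latent exchangeability prior (NP-LEAP) of \citet{alt2026}, which extends the
parametric LEAP \citep{alt2024}, pursues this aim record by record. The $n$
current outcomes have density $f$, the $n_0$ historical outcomes have density
$\gamma f+(1-\gamma)g$, and $f$ and $g$ receive independent Dirichlet process
mixture priors. For Gaussian kernels and $n_0/n\to\beta<\infty$,
\citet[Theorem~1]{alt2026} prove that the posterior of $f$ is consistent. They
assume that the true densities $f_0$ and $g_0$ are both bounded and continuous
and satisfy tail conditions.

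The condition on $g_0$ concerns the very records from which the analyst hopes to
be protected. Such records are often coarsely measured. Event times may be
reported in whole months, heaped at scheduled visits, or replaced by a default
value. The historical distribution then has atoms, even though the outcome is
regarded and modeled as continuous. One might expect a flexible $g$ to absorb
these irregularities. This paper shows exactly when it does.

The mechanism is simple. A Gaussian cluster made of $k$ tied observations, with a
gamma prior of rate $b$ on its precision, has marginal likelihood
$\{dk/(4\pi e b)\}^{dk/2}$ up to polynomial factors. This expression depends
exponentially on $b$, so ties are drawn to the component with the smaller rate.
It is also supermultiplicative in $k$, so ties shared by the two studies are
drawn to a common cluster, which can only belong to $f$. Both effects are
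exponential in the sample size, as is the evidence against exchangeability.
Which one prevails is decided by constants, and we compute them.

\subsection{Related Work}

Theorem~1 of \citet{alt2026} is the closest result, and the only consistency
theorem for the NP-LEAP that we know of in the literature. For a single sample,
consistency of Gaussian mixtures is studied by \citet{tokdar2006},
\citet{wu2008} and \citet{canale2017}; see also \citet{ghosal2017}.
\citet{bariletto2026} recently removed most restrictions on the prior for
location mixtures. All of this work places the truth in the Kullback--Leibler
(KL) support of the prior. The theory of misspecified models
\citep{kleijn2006} identifies the limit as a KL projection. Neither approach
applies to a distribution with atoms, whose divergence from every density is
infinite.

Ties are a known hazard in Bayesian analysis. \citet{fernandez1998} show that
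rounded observations can prevent a posterior from existing under a continuous
model, and \citet{canale2011} build rounding into the mixture kernel. In our
setting the posterior always exists, and it is consistent until borrowing is
introduced. \citet{petrone1997} and \citet{camerlenghi2019} show how the
discreteness of Dirichlet processes distorts comparisons between groups. In the
nested Dirichlet process, one shared value forces two random distributions to
coincide. The NP-LEAP has no such degeneracy, and its failure is instead a phase
transition. \citet{linero2026} obtains convergence to an incorrect mixture in a
different model, a Dirichlet process with random concentration fitted to
continuous data.

Two devices in our proofs have antecedents in likelihood theory. We use the
variational form of the mixture likelihood \citep{hathaway1986}, and we bound the
number of observations that narrow components can capture, as in
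\citet{chen2008}.

\subsection{Contributions}

We make three contributions, all under Assumption~\ref{a:main} below. First, we
describe the limit of the posterior whenever each study's distribution consists
of a density and atoms (Theorem~\ref{thm:var}). Second, for continuous current
outcomes, we give a necessary and sufficient condition for consistency under
\emph{every} historical distribution (Theorem~\ref{thm:cont} and
Corollary~\ref{cor:univ}). Third, for outcomes rounded in both studies, we give a
sharp likelihood-ratio condition for complete pooling, and we show that
inconsistency occurs for every choice of hyperparameters
(Theorem~\ref{thm:round}).

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states
the results. Section~\ref{sec:example} applies them to event times, and
Section~\ref{sec:discussion} discusses their scope. Complete proofs follow in the
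Supplementary Material.

\section{Setting and Questions}\label{sec:setting}

For $\theta=(\xi,\tau)\in\R^d\times(0,\infty)$, let
$\phi_\theta(y)=(\tau/2\pi)^{d/2}\exp(-\tau\|y-\xi\|^2/2)$. Put
\[
f=\int\phi_\theta\,\mu(d\theta),\qquad g=\int\phi_\theta\,\nu(d\theta),\qquad
h=\gamma f+(1-\gamma)g .
\]
The NP-LEAP posterior $P(\cdot\mid\data)$ is the prior reweighted by
$\prod_{i\le n}f(Y_i)\prod_{j\le n_0}h(Y_{0j})$. The following is assumed
throughout.

\begin{assumption}\label{a:main}
\leavevmode
\begin{enumerate}
\item Under the prior, $\mu\sim\mathrm{DP}(\alpha,P_0)$,
$\nu\sim\mathrm{DP}(\eta,Q_0)$ and $\gamma$ are independent, and the law of
$\gamma$ has support $[0,1]$.
\item $P_0=N_1\times\mathrm{Gamma}(a_1,b_1)$ and
$Q_0=N_2\times\mathrm{Gamma}(a_2,b_2)$, where $N_1,N_2$ are nondegenerate normal
laws and $b_1,b_2$ are rates. All hyperparameters are fixed.
\item $Y_1,Y_2,\ldots\iid F_0$ and $Y_{01},Y_{02},\ldots\iid H_0$ are independent
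sequences, and $n_0/n\to\beta\in(0,\infty)$.
\end{enumerate}
\end{assumption}

The prior on $\gamma$ may have point masses at $0$ and $1$. For $a_1,a_2>1$, these
base measures are the standard example covered by the theorem of
\citet{alt2026}. Since $\|f\|_\infty\le\int\tau^{d/2}d\mu$ has all moments, and
likewise for $g$, the posterior is well defined for every data set, tied or not.
The hyperparameters will matter only through
\[
\rho=(b_2/b_1)^{d/2}.
\]

Write $\|\cdot\|_1$ for the $L^1$ or total variation norm. Write $\BL$ for the
bounded Lipschitz distance, whose test functions are $1$-Lipschitz and bounded by
one. For a distribution $F$ whose absolutely continuous part has density
$F^{\mathrm{ac}}$, let
\[
D(f,F)=\BL(f,F)+\int(F^{\mathrm{ac}}-f)_+\,dy .
\]
Note that $|D(f,F)-D(f,F')|\le2\|F-F'\|_1$. We say that the posterior
\emph{converges to $F$} if $P\{D(f,F)>\epsilon\mid\data\}\to0$ almost surely for
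every $\epsilon>0$. Convergence of $\gamma$ is meant in the same sense. The
posterior is \emph{consistent} if it converges to $F_0$. This is $L^1$
consistency when $F_0$ has a density and weak consistency when $F_0$ is discrete.
The posterior \emph{pools completely} if it converges to
$(F_0+\beta H_0)/(1+\beta)$ and $\gamma$ converges to $1$.

We ask three questions.
\begin{enumerate}
\item Where does the posterior go when the data contain ties?
\item If the current outcomes are continuous, when is the posterior consistent
regardless of $H_0$?
\item Does recording both studies on the same grid remove the difficulty?
\end{enumerate}

\section{Main results}\label{sec:results}

\subsection{A variational formula for the posterior limit}

With $\ell(x)=x\log x$ and $\ell(0)=0$, define for $x,y\ge0$
\[
\Delta(x,y)=\ell(x+y)-\ell(x)-\ell(y),\qquad \psi(y)=\Delta(1,y).
\]
The function $\Delta$ is positively homogeneous, nondecreasing in each argument,
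and lies between $0$ and $(x+y)\log2$. Also $\psi'(y)=\log(1+1/y)$ and
$\psi''(y)=-1/\{y(1+y)\}$.

Suppose that $F_0$ and $H_0$ have no singular continuous part. Let $Z$ be the set
of atoms of $F_0+H_0$, let $\lambda$ be Lebesgue measure plus counting measure on
$Z$, and let $p,q$ be the $\lambda$-densities of $F_0,H_0$. An \emph{allocation}
is a measurable map $r:\R^d\to[0,1]$. We read $r(y)$ as the fraction of
historical records with outcome $y$ that are treated as exchangeable. Put
\[
m=\beta rq,\qquad m'=\beta(1-r)q,\qquad \bar r=\int r\,dH_0,\qquad
p_r=\frac{p+m}{1+\beta\bar r},
\]
and let $F_r$ be the distribution with $\lambda$-density $p_r$. It results from
pooling the allocated records with the current ones. Define $J=B-I$, where
\begin{align}
I(r)&=\psi(\beta\bar r)-\int\Delta(p,m)\,d\lambda
     =\KL(F_0\mid F_r)+\beta\bar r\,\KL(rH_0/\bar r\mid F_r),\label{eq:I}\\
B(r)&=\sum_{z\in Z}\Big[m\log\rho
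     +\frac d2\{\Delta(p,m)-\Delta(m,m')\}\Big](z).\label{eq:B}
\end{align}
Terms with zero weight are omitted here and below. The quantity $I(r)\ge0$
measures the conflict between the allocated records and the current study. The
quantity $B(r)$ collects the two effects of ties described in
Section~\ref{sec:intro}.

\begin{theorem}\label{thm:var}
Suppose that $F_0$ and $H_0$ have no singular continuous part, and let
$\epsilon>0$. Almost surely, the posterior probability tends to one that some
allocation $r$ satisfies
\[
J(r)>\sup J-\epsilon,\qquad D(f,F_r)<\epsilon,\qquad|\gamma-\bar r|<\epsilon .
\]
If the historical data are omitted, the posterior is consistent.
\end{theorem}

\begin{proof}[Proof sketch]
We absorb $o(n)$ awkward observations into the prior by conditioning on them. For
the remaining observations, the integrated likelihood equals a penalized maximum
up to a factor $e^{o(n)}$. A narrow component of precision $\tau$ is charged
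$b_1\tau$ in $f$ and $b_2\tau$ in $g$, and other components are free. For a fixed
allocation the maximization is explicit, and its value is $J(r)$ plus a term not
involving $r$. The full argument is in Sections~\ref{app:reduce}
and~\ref{app:var}.
\end{proof}

Without atoms we have $B=0$, and every maximizer has $F_r=F_0$. This agrees with
the KL description of the limit given by \citet{alt2026}. The last sentence of
the theorem shows that the failures below are caused by borrowing.

\subsection{Continuous current outcomes}

Now let $F_0$ have an arbitrary density $f_0$, and let $H_0$ be any distribution.
Write $h_c$ for the density of its absolutely continuous part, $H_s$ for its
singular part, and $w=H_s(\R^d)$. Put $R=h_c/f_0$ on $\{f_0>0\}$ and
\[
\Phi(t)=\int(tf_0-h_c)_+\,dy=\int_0^tF_0(R<s)\,ds .
\]
This function is continuous and convex, with $\Phi(0)=0$, $\Phi(t)\le t$ and
$\Phi(1)\ge w$. If $w>0$, there is therefore a unique $\gamma^*\in[w,1]$ with
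$\Phi(\gamma^*)=w$. Define
\begin{equation}\label{eq:rhostar}
\log\rho^*=\frac1w\int_0^{\gamma^*}\log\Big(1+\frac1{\beta s}\Big)F_0(R<s)\,ds,
\end{equation}
and set $\rho^*=\infty$ if $w=0$.

\begin{theorem}\label{thm:cont}
Let $F_0$ have a density and let $H_0$ be any distribution on $\R^d$.
\begin{enumerate}
\item[(a)] If $\rho<\rho^*$, the posterior is consistent in $L^1$.
\item[(b)] If $\rho>\rho^*$ and $H_s$ is discrete, then $\gamma$ converges to
$\gamma^*$ and the posterior converges to
\[
F^*=\frac{F_0+\beta\min(h_c,\gamma^*f_0)\,dy+\beta H_s}{1+\beta\gamma^*}\neq F_0 .
\]
\end{enumerate}
\end{theorem}

The transition is abrupt. Below the threshold the atoms leave no trace in the
limit. Above it they all enter with full weight, however far they lie from the
current data.

For an explicit case, take $H_0=\gamma_0F_0+(1-\gamma_0)G_0$ with $G_0$ discrete
and $0\le\gamma_0<1$. Then $\gamma^*=1$ and
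\begin{equation}\label{eq:heap}
\log\rho^*=\frac1{1-\gamma_0}\int_{\gamma_0}^1\log\Big(1+\frac1{\beta s}\Big)ds,
\end{equation}
and the posterior pools completely when $\rho>\rho^*$. Small contaminations turn
out to be the least favorable.

\begin{corollary}\label{cor:univ}
Fix any density $f_0$. The posterior is consistent for every historical
distribution $H_0$ if and only if
\begin{equation}\label{eq:univ}
(b_2/b_1)^{d/2}\le1+1/\beta .
\end{equation}
If \eqref{eq:univ} fails, there are also $\gamma_0\in(0,1)$, $\epsilon>0$ and
positive $\sigma_n\to0$ with the following property. When the historical data at
stage $n$ are drawn from $\gamma_0F_0+(1-\gamma_0)N(0,\sigma_n^2I_d)$, we have
$P(\|f-f_0\|_1>\epsilon\mid\data)\to1$ in probability.
\end{corollary}

\paragraph*{Remark} For the priors considered here, Corollary~\ref{cor:univ}
settles how far the hypothesis on $g_0$ in \citet[Theorem~1]{alt2026} can be
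relaxed. Under \eqref{eq:univ} it can be deleted, together with the requirement
that a density exist. Otherwise it cannot, and the convergence is not uniform
even over normal $g_0$. In that case no error bound depending only on $f_0$, the
prior and the sample sizes can tend to zero.

\subsection{Rounding in both studies}

When the studies share atoms, the term $\Delta(p,m)$ in \eqref{eq:B} rewards
pooling even if $P_0=Q_0$.

\begin{theorem}\label{thm:round}
Let $F_0$ and $H_0$ be discrete, with mass functions $p$ and $q$.
\begin{enumerate}
\item[(a)] If $q\le Lp$ for some $L\ge1$ and
\begin{equation}\label{eq:pool}
\Big(1+\frac d2\Big)\frac{\psi(\beta L)}L+\beta\log\rho-\psi(\beta)>0,
\end{equation}
then the posterior pools completely. The condition is sharp: if the left side is
negative and $H_0=F_0(\cdot\mid A)$ with $F_0(A)=1/L$, then it does not.
\item[(b)] Suppose that $F_0$ and $H_0$ have the same atoms, that $q/p$ takes at
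least three values on them, and that
\begin{equation}\label{eq:renyi}
\sum_{z\in Z}p(z)\{p(z)/q(z)\}^{d/2}>(\beta b_1/b_2)^{d/2}.
\end{equation}
Then $P\{\BL(f,F_0)>c\mid\data\}\to1$ almost surely for some $c>0$. Condition
\eqref{eq:renyi} follows from the other two conditions when $b_2\ge\beta b_1$.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:renyi} is unbounded over pairs of distributions on
three points. Hence every choice of hyperparameters and every $\beta>0$ admits an
inconsistent example. That side is an increasing function of a R\'enyi divergence
between the studies, so strong conflict makes the condition easier to meet.

\section{Illustration with event times}\label{sec:example}

Take $d=1$ and let the outcome be the logarithm of an uncensored event time.
Unless stated otherwise let $\beta=1$, as under the 1:1 matching used by
\citet{alt2026}. By rounding we mean rounding times up to a multiple of a fixed
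unit, which may be arbitrarily small.

\textbf{Ties in the historical study only.} By Corollary~\ref{cor:univ}, the
analysis is protected against all historical distributions exactly when
$b_2\le4b_1$. In \eqref{eq:heap}, the critical value of $b_2/b_1$ is
$(64/27)^2\approx5.6$ for $\gamma_0=1/2$ and $16$ for $\gamma_0=0$. Thus for
$b_2>16b_1$, every fully rounded historical study is pooled completely with a
continuous current study, even if their supports are disjoint.

\textbf{A hazard ratio of two is pooled completely.} Let the current and
historical survival functions be $S$ and $S^\vartheta$, with $S$ continuous and
$1<\vartheta\le2$. Round both studies to the same grid and suppose $b_2\ge b_1$.
The inequality $H_0\le2F_0$ holds before rounding and hence after it. Since
$\psi(1)=\log4$ and $\psi(2)=\log(27/4)$, condition \eqref{eq:pool} with $L=2$
follows from $(27/4)^3>4^4$. The posterior therefore concludes that $\gamma=1$.
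For $\vartheta=2$, at a time between grid points where the recorded current
survival probability is $1/2$, its posterior concentrates at $3/8$.

\textbf{Tuning cannot restore consistency.} Let both studies be exponential with
hazard ratio $\vartheta\ne1$, and round both to the same grid. Then
$p_j\propto x^j$ and $q_j\propto x^{\vartheta j}$ for some $x\in(0,1)$.
Theorem~\ref{thm:round}(b) gives inconsistency for every $\vartheta\neq1$ when
$b_2\ge\beta b_1$. The sum in \eqref{eq:renyi} is a multiple of
$\sum_jx^{(3-\vartheta)j/2}$, which diverges for $\vartheta\ge3$. For these hazard
ratios the posterior is inconsistent for all hyperparameters and all $\beta>0$.

\section{Discussion}\label{sec:discussion}

The Gaussian NP-LEAP responds to how outcomes were recorded as well as to how
they are distributed, and the two influences have the same exponential order.
Our results yield two safeguards. If only the historical data may contain ties,
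choosing the gamma rates to satisfy \eqref{eq:univ} guarantees consistency, and
$b_2\le b_1$ does so for every $\beta$. If both studies are rounded, each recorded
value can be replaced by an independent uniform draw from its bounded rounding
cell. Both samples then have densities, generally discontinuous, and
Theorem~\ref{thm:cont}(a) shows that the current cell probabilities are
recovered.

The results are asymptotic, with the rounding grid held fixed. The components
fitted to ties have standard deviation of order $n^{-1/2}$, so a fine grid may
need a very large sample before the effect appears. We make no claim about the
lung cancer analysis of \citet{alt2026}, which also involves censoring, a
treatment covariate and data-dependent hyperparameters. Two mathematical cases
remain open: the boundary $\rho=\rho^*$, and the exact threshold for an
individual $H_0$ with a singular continuous part. Neither affects
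Corollary~\ref{cor:univ}.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Reduction to a penalized likelihood}\label{app:reduce}

The constants $c,C>0$ do not depend on $n$ and may change from line to line.
Inequalities are asserted for all large $n$. Put $\Omega_n=[-\log n,\log n]^d$
and $\tau_n=n^{1/(d+2)}$. The \emph{energy} of a finite list of components
$(\xi_i,\tau_i)$ is the sum of those precisions that exceed the cutoff $\tau_n$.
Let $\cG_n$ be the class of finite Gaussian mixtures $\tilde g$ with total weight
at most one, locations in $2\Omega_n$, precisions at least $1/\log n$, and energy
$T(\tilde g)\le n\log^2n$.

\subsection{Conditioning on a negligible set of observations}

Let $W_n\subseteq\Omega_n$ be deterministic Borel sets with
$(F_0+H_0)(W_n^c)\to0$. Let $L_n=L_n(f,g,\gamma)$ be the likelihood of the
observations in $W_n$. Let $\Pi_n$ be the posterior computed from the other
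observations alone, and let $k_n$ be their number. The full posterior is
proportional to $L_n\,d\Pi_n$. Hoeffding's inequality and the Borel--Cantelli
lemma give $k_n=o(n)$ almost surely. Hence $\delta=\delta_n=\max(k_n/n,1/\log n)$
satisfies
\[
\delta\to0,\qquad k_n\log(1/\delta)=o(n).
\]

We use the standard latent description of $\Pi_n$
\citep{ferguson1973,antoniak1974,lo1984}. Give each of the $k_n$ observations a
label, $f$ or $g$, and a kernel parameter. Given these, $\mu,\nu,\gamma$ are
independent. If $j$ observations have label $f$, then
\[
\mu=V\mu'+(1-V)\mu^*,\qquad V\sim\mathrm{Beta}(\alpha,j),\qquad
\mu'\sim\mathrm{DP}(\alpha,P_0),
\]
where $V,\mu',\mu^*$ are independent, $\mu^*$ is supported on the latent
parameters, and $V=1$ if $j=0$. The same holds for $\nu$. The law of $\gamma$ is
its prior reweighted by $\gamma^{j_1}(1-\gamma)^{j_2}$ with $j_1+j_2\le k_n$.
Moreover, given the labels, the partition into clusters and the cluster
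locations, the cluster precisions are independent. A cluster of size $j$ has a
gamma precision with shape $a_i+dj/2$ and rate at least $b_i$, where $i=1$ for
$f$ and $i=2$ for $g$. We regard $\Pi_n$ as a law on all these variables.

The \emph{listed} components of $f$ are the atoms of $\mu^*$ and the first $n^2$
stick-breaking atoms of $\mu'$ \citep{sethuraman1994}. Let $T_1$ be their energy,
define $T_2$ likewise for $g$, and put
\[
\cE=(1-\delta)(b_1T_1+b_2T_2).
\]
Let $\cS_n$ be the event that $T_1+T_2\le n\log^2n$ and that the unlisted
components contribute at most $1/n$ to each of $f$ and $g$ at every point.

\begin{lemma}\label{lem:laplace}
The following hold almost surely.
\begin{enumerate}
\item[(a)] For fixed $\gamma^\circ\in[0,1]$, uniformly in
$f^\circ,g^\circ\in\cG_n$,
\[
\int L_n\,d\Pi_n\ge L_n(f^\circ,g^\circ,\gamma^\circ)
\exp\{-b_1T(f^\circ)-b_2T(g^\circ)-o(n)\}.
\]
\item[(b)] Uniformly over events $E$,
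$\int_EL_n\,d\Pi_n\le e^{o(n)}\sup_E(L_ne^{-\cE})$.
\item[(c)] $P(\cS_n^c\mid\data)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\theta=(\xi,\tau)$ let
\[
N(\theta)=\{(\xi',\tau'):(1-2\delta)\tau\le\tau'\le(1-\delta)\tau,\
\|\xi'-\xi\|\le\delta\tau^{-1/2}\}.
\]
Since $\|y-\xi'\|^2\le\|y-\xi\|^2/(1-\delta)+\|\xi-\xi'\|^2/\delta$, every
$\theta'\in N(\theta)$ satisfies
\begin{equation}\label{eq:dom}
\phi_{\theta'}\ge(1-2\delta)^{d/2}e^{-\delta/2}\phi_\theta\quad\text{on }\R^d .
\end{equation}
There is a net of at most $\tau_n^{d/2}\log^Cn$ points that meets $N(\theta)$ for
every $\theta\in2\Omega_n\times[1/\log n,\tau_n]$. Indeed, take precisions that are
integer powers of $1-\delta$ and a grid in $2\Omega_n$ of mesh
$\delta(d\tau_n)^{-1/2}$. Move each component of $f^\circ$ with $\tau\le\tau_n$ to
such a net point, and merge equal components. We obtain a mixture
$\sum_{i\le M}w_i\phi_{\theta_i}\ge(1-o(1))f^\circ$ with
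\[
M\le\tau_n^{d/2}\log^Cn+n\log^2n/\tau_n\le n^{1-c}.
\]
Its precisions sum to at most
$T(f^\circ)+\tau_n^{1+d/2}\log^Cn=T(f^\circ)+o(n)$.

For each of its components $\theta=(\xi,\tau)$, the normal and gamma densities
give $P_0\{N(\theta)\}\ge\exp(-b_1\tau-C\log^2n)$. So the $i$th atom of $\mu'$ lies
in $N(\theta_i)$ for all $i\le M$ with probability at least
$\exp\{-b_1T(f^\circ)-o(n)\}$.

The first $M$ stick-breaking weights $w_i'$ are independent of the atoms, and
their joint density is at least $\alpha^M(1-\sum_iw_i')^\alpha$. They therefore
satisfy $0\le w_i'-(1-\delta)w_i\le\delta/(2M)$ for all $i$ with probability at
least $(\alpha\delta/2M)^M(\delta/2)^\alpha=e^{-o(n)}$. Also $V\ge1-\delta$ with
probability at least $c\,\delta^{k_n}/(k_n+1)=e^{-o(n)}$. On these events,
\eqref{eq:dom} gives $f\ge(1-o(1))f^\circ$ everywhere. The same argument applies
to $g$.

Finally, fix $\epsilon\in(0,1)$. The interval
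$(1-\epsilon)\gamma^\circ+[\epsilon/4,3\epsilon/4]$ has positive prior probability,
so its conditional probability is at least $c(\epsilon/4)^{k_n}=e^{-o(n)}$. On it,
$\gamma\ge(1-\epsilon)\gamma^\circ$ and $1-\gamma\ge(1-\epsilon)(1-\gamma^\circ)$.
All these bounds are uniform in the latent variables. Multiplying them proves (a)
up to a factor $(1-\epsilon)^{n_0}$, and $\epsilon$ is arbitrary.

(b) It suffices to show that $\int e^{\cE}d\Pi_n\le e^{o(n)}$. By the gamma moment
generating function, a latent cluster of size $j$ contributes a factor at most
$\delta^{-a_i-dj/2}$. The product of these factors is at most
$\delta^{-Ck_n}=e^{o(n)}$. Each of the other $2n^2$ listed components contributes
an independent factor at most
\[
1+e^{-\delta b_i\tau_n/2}\,\mathrm E\,e^{(1-\delta/2)b_i\tau}
=1+(2/\delta)^{a_i}e^{-\delta b_i\tau_n/2}=1+o(n^{-2}).
\]

(c) The supremum of the unlisted part of $f$ has mean at most
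$C\{\alpha/(1+\alpha)\}^{n^2}$, and similarly for $g$. With the moment bound in
(b), Markov's inequality gives $\Pi_n(\cS_n^c)\le e^{-cn\log^2n}$. If $N$
observations lie in $W_n$, Jensen's inequality gives
$L_n^2\le\int\tau^{dN}d(\mu+\nu)$. All precisions are conditionally gamma with
shape $O(n)$ and rate bounded below, so $\int L_n^2d\Pi_n\le e^{Cn\log n}$. By the
Cauchy--Schwarz inequality, $\int_{\cS_n^c}L_n\,d\Pi_n\le e^{-cn\log^2n}$. On the
other hand, part (a) with $f^\circ=g^\circ=\phi_{(0,1/\log n)}$ gives
$\int L_n\,d\Pi_n\ge e^{-Cn\log n}$.
\end{proof}

\subsection{A uniform bound for the continuous observations}

\begin{lemma}\label{lem:ulln}
Let $A_n\subseteq\Omega_n$ be deterministic Borel sets on which $F_0$ and $H_0$
have Lebesgue densities $p,q\le\log n$. Almost surely, uniformly on $\cS_n$,
\begin{align*}
\frac1n\sum_{Y_i\in A_n}\log f(Y_i)&\le\int_{A_n}p\log(f+2/n)\,dy+o(1),\\
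\frac1n\sum_{Y_{0j}\in A_n}\log h(Y_{0j})
&\le\frac{n_0}n\int_{A_n}q\log(h+2/n)\,dy+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Cover $\Omega_n$ by disjoint grid cubes $Q$ of side $n^{-1/(d+1)}$. There are at
most $n^{1-c}$ of them. With $\hat F_n$ the current empirical distribution, put
\[
\epsilon_n=\sum_Q|\hat F_n(Q\cap A_n)-F_0(Q\cap A_n)| .
\]
Its mean is at most $n^{-c/2}$ by the Cauchy--Schwarz inequality. Changing one
observation changes it by at most $2/n$. The bounded differences inequality then
gives $\epsilon_n\log n\to0$ almost surely.

Put $\kappa=4/(2d+3)$. On $\cS_n$, at most $n^{1-\kappa}\log^2n$ listed components
have precision above $n^\kappa$, and none has precision above $n\log^2n$. Outside
the balls of radius $n^{-\kappa/2}\log n$ around their locations, they contribute
at most $1/n$ to $f$. Call a cube bad if it meets one of these balls. Since
$\kappa/2<1/(d+1)$, the bad cubes have total volume at most
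$n^{1-\kappa-\kappa d/2}\log^Cn=n^{-1/(2d+3)}\log^Cn$.

Let $f^\flat$ be the part of $f$ formed by the remaining listed components. Each
of them satisfies $\|\nabla\phi_\theta\|\le n^{\kappa/2}(\log n)(\phi_\theta+1/n)$,
as one sees by treating $\sqrt\tau\|y-\xi\|\le\log n$ and its complement
separately. Hence $\log(f^\flat+2/n)$ oscillates by $o(1)$ on each cube.

Let $\varphi$ be the step function equal to $\sup_Q\log\max(f,1/n)$ on $Q$. On a
cube that is not bad, $\max(f,1/n)\le f^\flat+2/n\le f+2/n$, so
$\varphi\le\log(f+2/n)+o(1)$ there. Everywhere, $|\varphi|$ and $|\log(f+2/n)|$
are at most $C\log n$. Therefore
\[
\frac1n\sum_{Y_i\in A_n}\log f(Y_i)\le\int_{A_n}p\varphi\,dy+C\epsilon_n\log n
\le\int_{A_n}p\log(f+2/n)\,dy+o(1),
\]
where $p\le\log n$ controls the bad cubes. The proof for $h$ is the same, using
both lists of components and $n_0=O(n)$.
\end{proof}

\subsection{The likelihood as a maximum over allocations}

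For a nonnegative function $u$, write $|u|$ for its integral. The notation
$\KL(a\mid u)=\int a\log(a/u)$ is used also when $|u|\ne1$. If $|a|=1$ and
$|u|\le1+o(1)$, then Pinsker's inequality, applied after rescaling $u$ and adding
a point for its missing mass, gives $\KL(a\mid u)\ge\frac12\|a-u\|_1^2-o(1)$.

\begin{lemma}\label{lem:identity}
Let $p_n,q_n,u,v,\chi,\chi'$ be bounded nonnegative functions on a finite measure
space, and let $\gamma\in[0,1]$. For an allocation $r$, put $m=rq_n$,
$m'=(1-r)q_n$ and $I_n(r)=\Delta(|p_n|,|m|)-\int\Delta(p_n,m)$. Then
\begin{multline*}
\int\big[p_n\log u+q_n\log\{\gamma u\chi+(1-\gamma)v\chi'\}\big]\\
\ge C_n-I_n(r)+\int(m\log\chi+m'\log\chi')-\mathcal K,
\end{multline*}
where $C_n=\int\{\ell(p_n)+\ell(q_n)\}-\ell(|p_n|)-\ell(|q_n|)$ and
\[
\mathcal K=|p_n+m|\KL\Big(\frac{p_n+m}{|p_n+m|}\Bigm|u\Big)
+|m'|\KL\Big(\frac{m'}{|m'|}\Bigm|v\Big)
+|q_n|\KL\Big(\mathrm{Ber}\Big(\frac{|m|}{|q_n|}\Big)\Bigm|\mathrm{Ber}(\gamma)\Big).
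\]
If $u,v,\chi,\chi'$ are bounded away from zero, equality holds for
$r=\gamma u\chi/\{\gamma u\chi+(1-\gamma)v\chi'\}$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $q_n\log(x+x')\ge m\log x+m'\log x'+\Delta(m,m')$, with
equality at $r=x/(x+x')$. Apply this with $x=\gamma u\chi$ and
$x'=(1-\gamma)v\chi'$. The terms containing $u,v,\gamma$ add up to
\[
\int\{\ell(p_n+m)+\ell(m')\}-\ell(|p_n+m|)+\ell(|m|)-\ell(|q_n|)-\mathcal K .
\]
Adding $\int\Delta(m,m')$ gives $C_n-I_n(r)-\mathcal K$.
\end{proof}

We also need a continuity property. Since $\Delta$ is continuous and positively
homogeneous, for every $\epsilon>0$ there is $C_\epsilon$ with
\begin{equation}\label{eq:unif}
|\Delta(x)-\Delta(y)|\le\epsilon(\|x\|+\|y\|)+C_\epsilon\|x-y\|,
\qquad x,y\in[0,\infty)^2 .
\end{equation}
Thus $I$ and $B$, as functions of $(p,m,m')$, are uniformly continuous on bounded
subsets of $L^1(\lambda)^3$. In particular, if $p_n\to p$ and $q_n\to\beta q$ in
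$L^1(\lambda)$, then the versions of $I$ and $B$ computed from $(p_n,q_n)$ converge
to $I$ and $B$ uniformly in $r$.

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

Fix $\epsilon'>0$ and choose $r^\circ$ with $J(r^\circ)>\sup J-\epsilon'$. By
\eqref{eq:unif} we may take $r^\circ$ bounded away from $0$ and $1$. Put
\[
\gamma^\circ=\bar r^\circ,\qquad u^\circ=p_{r^\circ},\qquad
v^\circ=(1-r^\circ)q/(1-\gamma^\circ).
\]

\paragraph{Choice of $W_n$.}
Choose finite sets $Z_n\uparrow Z$ in $\Omega_n$ that grow so slowly that three
conditions hold. There are at most $\log\log n$ points in $Z_n$. The balls $U_z$
of radius $2/\log n$ around them are disjoint. Every nonzero value of $p$ or $q$
on $Z_n$ is at least $1/\log n$.

Choose finite Gaussian mixtures $f_n^c,g_n^c$ that converge in $L^1(dy)$ to the
absolutely continuous parts of $u^\circ,v^\circ$ and have the same masses as those
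parts. By repeating terms of these sequences, we may assume that they lie in
$\cG_n$ and have zero energy. Let $\epsilon_n\to0$ be positive, with
$\epsilon_n^2$ at least the sum of the two $L^1$ errors. Let $A_n$ consist of the
points of $\Omega_n\setminus(Z\cup\bigcup_{z\in Z_n}U_z)$ at which
\begin{equation}\label{eq:An}
p,q\in\{0\}\cup[1/\log n,\log n],\qquad
f_n^c\ge(1-\epsilon_n)u^\circ,\qquad g_n^c\ge(1-\epsilon_n)v^\circ .
\end{equation}
The set where the last inequality fails lies in $\{v^\circ>0\}$ and has
$v^\circ dy$-measure at most $\epsilon_n$. By absolute continuity, its
$(p+q)dy$-measure tends to zero. The same holds for $u^\circ$, and the balls have
total volume $o(1)$. So $W_n=A_n\cup Z_n$ satisfies $(F_0+H_0)(W_n^c)\to0$.

On $A_n$ put $p_n=p$ and $q_n=(n_0/n)q$. For $z\in Z_n$, let $np_n(z)$ and
$nq_n(z)$ be the numbers of current and historical observations equal to $z$. By
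Hoeffding's inequality, almost surely
\begin{equation}\label{eq:ratio}
p_n=(1+o(1))p,\qquad q_n=(1+o(1))\beta q\qquad\text{uniformly on }W_n .
\end{equation}
All functions defined on $W_n$ are extended by zero. Then $p_n\to p$ and
$q_n\to\beta q$ in $L^1(\lambda)$.

\paragraph{The limiting objective.}
For functions $u,v,s,t$ on $W_n$ with $s=t=1$ on $A_n$, define
\[
\Lambda_n=\int_{W_n}\big[p_n\log(us^{d/2})
+q_n\log\{\gamma us^{d/2}+(1-\gamma)vt^{d/2}\}\big]d\lambda
-\sum_{Z_n}(b_1s+b_2t).
\]
Let $m=rq_n$ and $m'=(1-r)q_n$. At each $z\in Z_n$, maximizing over $s$ and $t$
gives
\begin{multline}\label{eq:scale}
\frac d2(p_n+m)\log s-b_1s+\frac d2m'\log t-b_2t\\
\le\frac d2\Big\{p_n\log\frac{d\,p_n}{2eb_1}+q_n\log\frac{d\,q_n}{2eb_2}\Big\}
+m\log\rho+\frac d2\{\Delta(p_n,m)-\Delta(m,m')\},
\end{multline}
with equality at $s=d(p_n+m)/(2b_1)$ and $t=d\,m'/(2b_2)$. The first term on the
right does not involve $r$. Put
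$c_n=\frac d2\log(n/2\pi)\sum_{Z_n}(p_n+q_n)$. Let $C_n'$ be $c_n+C_n$ plus the
sum of that first term over $Z_n$.

\paragraph{Lower bound.}
Take $r=r^\circ$ and the optimal $s,t$ in \eqref{eq:scale}. The mixtures
\[
f^\circ=f_n^c+\sum_{z\in Z_n}u^\circ(z)\phi_{(z,ns(z))},\qquad
g^\circ=g_n^c+\sum_{z\in Z_n}v^\circ(z)\phi_{(z,nt(z))}
\]
belong to $\cG_n$, where terms with $t(z)=0$ are omitted. On $Z_n$ they are at
least $(n/2\pi)^{d/2}u^\circ s^{d/2}$ and $(n/2\pi)^{d/2}v^\circ t^{d/2}$. On $A_n$
they are at least $(1-\epsilon_n)u^\circ$ and $(1-\epsilon_n)v^\circ$.

For observations in $A_n$, the variables $\log u^\circ(Y_i)$ and
$\log\{\gamma^\circ u^\circ+(1-\gamma^\circ)v^\circ\}(Y_{0j})$ are $O(\log\log n)$
by \eqref{eq:An}. Hoeffding's inequality lets us replace their averages by
expectations, with error $o(1)$ almost surely. Lemma~\ref{lem:laplace}(a) now
gives $n^{-1}\log\int L_n\,d\Pi_n\ge c_n+\Lambda_n-o(1)$, with $\Lambda_n$ evaluated
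at $(u^\circ,v^\circ,s,t,\gamma^\circ)$. Apply Lemma~\ref{lem:identity} with
$\chi=s^{d/2}$ and $\chi'=t^{d/2}$. Here $\mathcal K=o(1)$ by \eqref{eq:ratio}, so
\begin{equation}\label{eq:lower}
\frac1n\log\int L_n\,d\Pi_n\ge C_n'+\sup J-\epsilon'-o(1).
\end{equation}

\paragraph{Upper bound.}
All error terms in this step are uniform on $\cS_n$. For $z\in Z_n$, consider the
listed components of $f$ with $\tau>\tau_n$ and $\|\xi-z\|\le1/\log n$. Let $w_z$
be their total weight and $T_z$ their total precision. Then
$\int_{U_z}f\ge(1-o(1))w_z$. Every other listed kernel is at most $\tau_n^{d/2}$ at
$z$, so
\[
f(z)\le w_z(T_z/2\pi)^{d/2}+2\tau_n^{d/2}.
\]
Set $u=f+2/n$ on $A_n$, and for $z\in Z_n$ set
\[
u(z)=\int_{U_z}f+\frac1{\log n},\qquad
s(z)=(1-\delta)\Big(\frac{T_z}n+\frac1{\log n}\Big).
\]
Then $f(z)\le(1+o(1))(n/2\pi)^{d/2}u(z)s(z)^{d/2}$. Define $v$ and $t$ from $g$ in
the same way. We have $|u|,|v|\le1+o(1)$ and
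$\sum_{Z_n}(b_1s+b_2t)\le\cE/n+o(1)$. With Lemma~\ref{lem:ulln}, this gives
$n^{-1}\log(L_ne^{-\cE})\le c_n+\Lambda_n+o(1)$.

Take the allocation $r$ that gives equality in Lemma~\ref{lem:identity}. By
\eqref{eq:scale}, \eqref{eq:unif} and Pinsker's inequality,
\begin{equation}\label{eq:upper}
\frac1n\log(L_ne^{-\cE})\le C_n'+J(r)-\frac12\|u-p_r\|_1^2
-2\beta(\gamma-\bar r)^2+o(1).
\end{equation}
Up to mass $o(1)$, the measure $u\,d\lambda$ is obtained from $f\,dy$ by collapsing
each $U_z$ to its center and deleting the rest of the mass outside $A_n$. The
deleted mass is $1-|u|+o(1)\le\|u-p_r\|_1+o(1)$. Also $\int(u-f)_+dy=o(1)$. It
follows that
\[
D(f,F_r)\le3\|u-p_r\|_1+o(1).
\]

\paragraph{Conclusion.}
Suppose that the event in the theorem fails at a point of $\cS_n$. Then one of its
three inequalities fails for the allocation $r$ just constructed. So the right
side of \eqref{eq:upper} is at most $C_n'+\sup J-c_0+o(1)$, where $c_0>0$ depends
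only on $\epsilon$ and $\beta$. Take $\epsilon'=c_0/2$. The first assertion follows
from \eqref{eq:lower} and Lemma~\ref{lem:laplace}(b,c).

Without historical data, run the same proof with $H_0=F_0$, $n_0=0$, $\beta=0$ and
$q_n=0$, and drop the claim about $\gamma$. Then $J\equiv0$ and $F_r=F_0$ for every
$r$, which gives consistency.\qed

\section{Proofs for continuous current outcomes}\label{app:cont}

\subsection{The cost of borrowing singular mass}

Assume $w>0$. Consider an allocation that borrows the sub-density $k=rh_c$ and a
singular mass $x\in[0,w]$. Since $F_0$ has a density, \eqref{eq:I} becomes
\[
I(k,x)=\psi\{\beta(|k|+x)\}-\int\Delta(f_0,\beta k)\,dy .
\]
Put $k^*=\min(h_c,\gamma^*f_0)$, so that
$|k^*|=\gamma^*-\Phi(\gamma^*)=\gamma^*-w$.

\begin{lemma}\label{lem:water}
For $0\le k\le h_c$ and $0\le x\le w$ we have $I(k,x)\ge\beta x\log\rho^*$, with
equality at $(k^*,w)$. If $I(k_i,w)\to\beta w\log\rho^*$ along a sequence of such
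functions, then $\|k_i-k^*\|_1\to0$.
\end{lemma}

\begin{proof}
The function $I(k,\cdot)$ is concave and $I(k,0)\ge0$, so it suffices to treat
$x=w$. Put $t=|k|+w\in[w,1]$ and
\[
\Gamma_t(y)=\psi(\beta t)+\beta\psi'(\beta t)(y-t)-\psi(\beta y).
\]
This is convex in $y$, with minimum $0$ at $y=t$. Its minimum over $[0,R]$ is thus
attained at $R\wedge t$. Hence
\begin{align}
I(k,w)&=\int\Gamma_t(k/f_0)\,dF_0
+\beta\psi'(\beta t)\Big(w+\int_{\{f_0=0\}}k\,dy\Big)\notag\\
&\ge\int\Gamma_t(R\wedge t)\,dF_0+\beta w\psi'(\beta t)=:G(t).\label{eq:G}
\end{align}
Differentiating gives $G'(t)=\beta^2\psi''(\beta t)\{w-\Phi(t)\}$. So $G$ has its
unique minimum on $[w,1]$ at $\gamma^*$. For $k=k^*$ we have $t=\gamma^*$ and
equality in \eqref{eq:G}. By Fubini's theorem, the minimum value is
\[
\int\big[\psi(\beta\gamma^*)-\psi\{\beta(R\wedge\gamma^*)\}\big]dF_0
=\beta\int_0^{\gamma^*}\psi'(\beta s)F_0(R<s)\,ds=\beta w\log\rho^* .
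\]

Along a minimizing sequence, $t\to\gamma^*$ and the gap in \eqref{eq:G} tends to
zero. Since $\Gamma_t''\ge c$ on $(0,1]$ and $\Gamma_t$ decreases on $[0,t]$,
\[
\Gamma_t(y)-\Gamma_t(R\wedge t)\ge c\,(R\wedge t-y)_+^2,\qquad0\le y\le R .
\]
Therefore $\int(k^*-k_i)_+dy\to0$. Also $|k_i|\to\gamma^*-w=|k^*|$, and so
$\|k_i-k^*\|_1\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}(b)}

Here $p=0$ on $Z$. With $k=rh_c$ and $x=\int r\,dH_s$, equation \eqref{eq:B} and
Lemma~\ref{lem:water} give
\[
J(r)\le\beta x\log\rho-I(k,x)\le\beta x\log(\rho/\rho^*).
\]
Both inequalities are equalities when $r=1$ on $Z$ and $k=k^*$. Thus
$\sup J=\beta w\log(\rho/\rho^*)>0$. Along any maximizing sequence, $x\to w$ and
$I(k,x)\to\beta w\log\rho^*$. By uniform continuity of $\psi$ on $[0,\beta]$,
$I(k,w)$ has the same limit, so $k\to k^*$ in $L^1$. Hence $\bar r\to\gamma^*$ and
$\|F_r-F^*\|_1\to0$. Theorem~\ref{thm:var} gives the stated limits. Finally,
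$F^*\ne F_0$ because $F^*$ has atoms.\qed

\subsection{Proof of Theorem~\ref{thm:cont}(a)}

If $w=0$, then $J(r)=-I(r)\le-\frac12\|F_r-F_0\|_1^2$ and $J(0)=0$, so
Theorem~\ref{thm:var} applies. Assume $w>0$. We cannot evaluate the likelihood of a
general singular sample. Instead we show that it contributes a common factor to
the numerator and the denominator. Put $\rho_+=\max(\rho,1)$. Since $\rho^*>1$, we
have $\rho_+<\rho^*$.

\paragraph{Choice of $W_n$.}
A compact Lebesgue null set can be covered by $M$ grid cubes of side $\sigma$ with
$M\sigma^d$ arbitrarily small. The equal-weight mixture of Gaussians with standard
deviation $\sigma$ at their centers is at least $c/(M\sigma^d)$ on the set. The
small neighborhoods of such a set also have small volume. By inner regularity of
$H_s$, and by repeating terms, we can therefore choose compact null sets
$K_n\subseteq\Omega_n$, numbers $\zeta_n\to\infty$, and densities
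$g_n^\dagger\in\cG_n$ of zero energy such that
\[
H_s(K_n)\to w,\qquad g_n^\dagger\ge\zeta_n^2\text{ on }K_n,\qquad
\operatorname{vol}(U_n)\to0 .
\]
Here $U_n$ is the $\zeta_n^{-1/(2d)}$-neighborhood of $K_n$.

Choose $f_n^c,g_n^c$ as in Section~\ref{app:var}, with $u^\circ=p=f_0$ and
$v^\circ=q=h_c$. Let $A_n$ consist of the points of $\Omega_n\setminus U_n$ that
satisfy \eqref{eq:An} and lie outside a fixed null set carrying $H_s$. Put
$W_n=A_n\cup K_n$. Almost surely no current observation lies in any $K_n$.

Represent $K_n$ by one extra point $*$ of unit measure, with $p(*)=0$ and $q(*)=w$.
Define $p_n,q_n$ on $A_n$ as before, set $p_n(*)=0$, and let $nq_n(*)$ count the
historical observations in $K_n$. Almost surely, $p_n\to p$ and $q_n\to\beta q$ in
$L^1(\R^d\cup\{*\})$. Define
\[
\Psi_n=\sup_{\tilde g\in\cG_n}e^{-b_2T(\tilde g)}
\prod_{Y_{0j}\in K_n}\tilde g(Y_{0j})\in(0,\infty).
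\]

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:laplace}(a) with $\gamma^\circ=0$, $f^\circ=f_n^c$ and
$g^\circ=g_n^c+w\tilde g$, and take the supremum over $\tilde g\in\cG_n$. Using
Hoeffding's inequality as before,
\begin{align}
\frac1n\log\int L_n\,d\Pi_n
&\ge\frac1n\log\Psi_n+\int_{A_n\cup\{*\}}(p_n\log p+q_n\log q)-o(1)\notag\\
&=\frac1n\log\Psi_n+C_n-o(1).\label{eq:lower2}
\end{align}

\paragraph{Upper bound.}
Work on $\cS_n$. Call a listed component \emph{attached} if
$\sup_{K_n}\phi_\theta>\zeta_n$. We have
$\phi_\theta(y)\le\min(\tau^{d/2},C\|y-\xi\|^{-d})$. So an attached component has
$\tau\ge\zeta_n^{2/d}$ and lies within $C\zeta_n^{-1/d}$ of $K_n$. It therefore
puts mass $1-o(1)$ in $U_n$. Let $f^\sharp,g^\sharp$ be the attached parts of
$f,g$. On $K_n$,
\[
h\le\gamma f^\sharp+(1-\gamma)g^\sharp+2\zeta_n
\le\gamma f^\sharp+(1-\gamma)g^\sharp+2\zeta_n^{-1}g_n^\dagger .
\]
Put $u=f+2/n$ and $v=g+2/n$ on $A_n$. Put $u(*)=|f^\sharp|+2/\zeta_n$ and
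$v(*)=|g^\sharp|+2/\zeta_n$. Then $|u|,|v|\le1+o(1)$.

For $0<x\le1$ we have $\phi_{(\xi,\tau)}\le x^{-d/2}\phi_{(\xi,x\tau)}$. Apply this
to $f^\sharp$ with $x=(1-\delta)\min(1,b_1/b_2)$ and to $g^\sharp$ with
$x=1-\delta$. We obtain $\tilde g\in\cG_n$ with $b_2T(\tilde g)\le\cE$ and
\[
h\le(1-\delta)^{-d/2}\{\rho_+\gamma u(*)+(1-\gamma)v(*)\}\,\tilde g
\qquad\text{on }K_n .
\]
Now use Lemma~\ref{lem:ulln} and the equality case of Lemma~\ref{lem:identity},
with $\chi(*)=\rho_+$, $\chi=1$ on $A_n$, and $\chi'=1$. For the resulting
allocation $r$ on $\R^d\cup\{*\}$, uniformly on $\cS_n$,
\[
\frac1n\log(L_ne^{-\cE})\le\frac1n\log\Psi_n+C_n
-I(r)+\beta wr(*)\log\rho_+-\frac12\|u-p_r\|_1^2+o(1).
\]
By Lemma~\ref{lem:water}, \eqref{eq:I} and Pinsker's inequality,
\[
I(r)-\beta wr(*)\log\rho_+\ge\Big(1-\frac{\log\rho_+}{\log\rho^*}\Big)I(r)
\ge c\|p_r-p\|_1^2 .
\]
Moreover $\|f-f_0\|_1=2\int(f_0-f)_+dy\le2\|u-p\|_1+o(1)$. Combining these bounds,
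\[
\frac1n\log(L_ne^{-\cE})\le\frac1n\log\Psi_n+C_n-c\|f-f_0\|_1^2+o(1).
\]
Together with \eqref{eq:lower2} and Lemma~\ref{lem:laplace}(b,c), this proves
consistency.\qed

\subsection{Proof of Corollary~\ref{cor:univ}}

For $w>0$, formula \eqref{eq:rhostar} averages $\log\{1+1/(\beta s)\}$ against a
probability density on $(0,1)$. So $\rho^*>1+1/\beta$ for every $H_0$, and
sufficiency follows from Theorem~\ref{thm:cont}(a).

Suppose that \eqref{eq:univ} fails. The threshold in \eqref{eq:heap} tends to
$1+1/\beta$ as $\gamma_0\uparrow1$. Hence Theorem~\ref{thm:cont}(b) applies for
some $\gamma_0\in(0,1)$, with $G_0$ the point mass at the origin. This proves
necessity.

In this example, the mean of $P(\|f-f_0\|_1>\epsilon\mid\data)$ tends to one for
$\epsilon=\BL(F^*,F_0)/2$. For fixed $n$, that posterior probability is a
continuous function of the data. Indeed, the likelihood is continuous in the data
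and is dominated by the integrable variable
$(\|f\|_\infty+\|g\|_\infty)^{n+n_0}$. So we can choose $\sigma_n\in(0,1/n)$ such
that replacing $G_0$ by $N(0,\sigma_n^2I_d)$ changes the mean by at most $1/n$.\qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

\paragraph{Part (a).}
At each $z$, the expression
\[
\Delta(p,m)-\Delta(m,m')=\ell(p+m)+\ell(m')-\ell(p)-\ell(\beta q)
\]
is convex in $r(z)$. It equals $0$ at $r(z)=0$ and $\Delta(p,\beta q)$ at $r(z)=1$,
so it is at most $r\Delta(p,\beta q)$. Since $p\ge q/L$, we also have
$\Delta(p,\beta q)\ge q\psi(\beta L)/L$. Therefore
\begin{equation}\label{eq:Bgap}
B(1)-B(r)\ge(1-\bar r)\Big\{\frac d2\,\frac{\psi(\beta L)}L+\beta\log\rho\Big\}.
\end{equation}
Next, $\Delta(p,\beta q)-\Delta(p,m)=\int_m^{\beta q}\log(1+p/y)\,dy$ is
nondecreasing in $p$. Replacing $p$ by $q/L$ and using Jensen's inequality,
\[
\sum_Z\{\Delta(p,\beta q)-\Delta(p,m)\}
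\ge\sum_Z\frac qL\{\psi(\beta L)-\psi(\beta Lr)\}
\ge\frac{\psi(\beta L)-\psi(\beta L\bar r)}L .
\]
Put $\omega(x)=\psi(\beta x)-\psi(\beta Lx)/L$. Then $\omega(0)=0$ and
\[
\omega''(x)=\frac\beta x\Big(\frac1{1+\beta Lx}-\frac1{1+\beta x}\Big)\le0 .
\]
Hence $I(1)-I(r)\le\omega(1)-\omega(\bar r)\le(1-\bar r)\omega(1)$. With
\eqref{eq:Bgap}, this gives $J(1)-J(r)\ge(1-\bar r)c_L$, where $c_L$ is the left
side of \eqref{eq:pool}.

If $c_L>0$, every maximizing sequence has $\bar r\to1$, and so
$F_r\to(F_0+\beta H_0)/(1+\beta)$ in total variation. Theorem~\ref{thm:var} gives
complete pooling.

If $H_0=F_0(\cdot\mid A)$ with $F_0(A)=1/L$, direct substitution gives $J(1)=c_L$.
When $c_L<0=J(0)$, continuity of $J$ shows that near-maximizers have $\bar r$
bounded away from $1$. By Theorem~\ref{thm:var}, $\gamma$ does not converge to $1$.

\paragraph{Part (b).}
The space $[0,1]^Z$ is compact in the product topology. By dominated convergence,
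$J(r)$ and $\BL(F_r,F_0)$ are continuous on it. By Theorem~\ref{thm:var}, it is
enough to show that no maximizer of $J$ has $F_r=F_0$. That equality means $m=sp$
with $s=\beta\bar r$.

Suppose first that $s>0$. At any $z$ with $\beta q(z)\neq sp(z)$ we have
$0<r(z)<1$. The derivative of $J$ with respect to $m(z)$ must then vanish:
\[
\log\Big(1+\frac pm\Big)-\log\Big(1+\frac1s\Big)+\log\rho
+\frac d2\log\frac{p+m}{m'}=0 .
\]
The first two terms cancel, which leaves $\beta q/p=s+(1+s)b_2/b_1$. So $q/p$ takes
at most two values, contrary to assumption.

It remains to exclude $r=0$. Put $x(z)=p(z)[p(z)/\{\beta q(z)\}]^{d/2}$. By
\eqref{eq:renyi}, there is a finite $Z'\subseteq Z$ such that $X=\sum_{Z'}x$
satisfies $\rho X>1$. For small $\epsilon>0$, take $m=\epsilon x/X$ on $Z'$ and
$m=0$ elsewhere. As $y\downarrow0$ we have
$\Delta(a,y)=y\{1+\log(a/y)\}+O(y^2)$, locally uniformly in $a>0$. Hence
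\[
J(r)=\epsilon\sum_{Z'}\frac xX
\Big(\log\frac{pX}x+\frac d2\log\frac p{\beta q}+\log\rho\Big)+O(\epsilon^2)
=\epsilon\log(\rho X)+O(\epsilon^2).
\]
This exceeds $J(0)=0$ for small $\epsilon$.

Finally, Jensen's inequality gives $\sum_Zp(q/p)^{-d/2}>1$ when $q/p$ is not
constant. So \eqref{eq:renyi} holds whenever $b_2\ge\beta b_1$.\qed

\end{document}
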